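# A Level-Crossing Proof of Stabilization and Regret Bounds for Switching in Over-Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekan, Azizzadenesheli and Langbort control an unknown linear system by exploring with feedback on a subset of the actuators and then switching to all of them. Their regret bound consists of a transient term of order $m^m$, where $m$ counts the states and the actuators in the subset, and a $\sqrt T$ term with polynomial dependence on dimension. This note gives a short, self-contained proof. The main step bounds the state by applying one determinant inequality at the first crossing times of $2m$ levels. It replaces the usual subspace construction and improves $m^m$ to $C^m$.

## 1. Introduction

An adaptive Linear Quadratic (LQ) controller that starts without a stabilizing gain may let the state grow considerably before it has learned enough to contain it. Chen and Hazan (2021) show that a cost exponential in the dimension cannot be avoided in general. Chekan et al. (2021) reduce the relevant dimension when actuators are redundant. Their exploration algorithm, IExp, applies feedback through $d_i$ of the $d$ actuators and probes all of them with noise. A second algorithm, SOFUA, then uses every actuator. For $n$ states and $m=n+d_i$, their main result (Theorem 7) bounds the regret, up to logarithms, by

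$$
m^m\,T_{rc}+\mathrm{poly}(n+d)\sqrt{T-T_{rc}},
$$

where $T_{rc}$ is the time by which the state has recovered from exploration.

Their proof imports its two hardest steps, the transient state bound and persistence of excitation. Here both are proved directly, and the regret calculation is shortened. Table 1 compares the two arguments.

*Table 1. Overview of the two proofs*

| Step | Chekan et al. (2021) | This note |
|---|---|---|
| Transient state | Imported subspace construction; order $m^m$ | $2m$ level crossings; order $C^m$ |
| Excitation | Adapted from Lale et al. (2022) | One scalar supermartingale and a net |
| Regret of IExp | Bellman decomposition with four error sums | Immediate from the state bound |
| Model error in SOFUA | Elliptical potential lemma | Confidence inequality, once per epoch |

Both algorithms use Optimism in the Face of Uncertainty (OFU). Campi and Kumar (1998) study this principle for LQ control asymptotically, and Abbasi-Yadkori and Szepesvári (2011) prove a $\sqrt T$ regret bound. To bound the state, the latter construct subspaces that approximately contain the regressors, set aside at most $m$ exceptional times, and solve an implicit inequality with exponent $m/(m+1)$. Lale et al. (2022) add probing noise to confine the exponential cost to an initial period. Their analysis relies on that state bound, as does that of Mete et al. (2022).

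The new step here is Lemma 6. Its determinant inequality is the one behind the elliptical potential count lemma for bandits (Lattimore and Szepesvári, 2020, Exercise 19.3; Kim et al., 2022). The general idea that a growing state reveals the parameters is familiar in adaptive control; see Guo (1997) and, for a recent scalar result, Ho (2026). The remaining steps adapt known methods. The confidence sets follow Abbasi-Yadkori et al. (2011). The directional approach to excitation follows Simchowitz et al. (2018), Cohen et al. (2019) and Lale et al. (2022). The doubling argument and the regret identity come from Abbasi-Yadkori and Szepesvári (2011).

Section 2 gives the assumptions. Section 3 describes the algorithms, states the theorems and explains the tuning, and Section 4 concludes. The proofs are in Section 5, with two concentration lemmas proved in Section 6.

## 2. Assumptions and Problem Formulation

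The plant and its stage cost are

$$
x_{t+1}=\Theta_*^\top z_t+\omega_{t+1},\qquad c_t=x_t^\top Q_*x_t+u_t^\top R_*u_t,\qquad x_0=0. \tag{1}
$$

Here $z_t=(x_t,u_t)\in\mathbb R^{n+d}$, the parameter $\Theta_*=(A_*\ B_*)^\top$ is unknown, and $Q_*,R_*\succ0$ are known. The process $z_t$ is adapted to a filtration $(\mathcal F_t)$. A real random variable $\xi$ is *sub-Gaussian with proxy $r$* if $\mathbb Ee^{\gamma\xi}\le e^{\gamma^2r/2}$ for all $\gamma\in\mathbb R$.

**Assumption 1.** Given $\mathcal F_t$, the noise $\omega_{t+1}$ has covariance $\bar\sigma_\omega^2I\succ0$, and each of its coordinates is sub-Gaussian with proxy $\sigma_\omega^2$.

For a controllable $\Theta=(A\ B)^\top$, let $P(\Theta)$ be the Riccati solution and $K(\Theta)$ the optimal gain. They satisfy

$$
P=Q_*+K^\top R_*K+(A+BK)^\top P(A+BK). \tag{2}
$$

The optimal average cost is $J(\Theta)=\bar\sigma_\omega^2\operatorname{Tr}P(\Theta)$. With $J_*=J(\Theta_*)$, the regret is

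$$
\mathcal R_t=\sum_{k=1}^t(c_k-J_*).
$$

A mode $j$ is a subset $\mathcal B_j$ of $d_j$ actuators, and mode 1 contains them all. Its parameter is $\Theta_*^j=(A_*\ B_*^j)^\top$, where $B_*^j$ consists of the corresponding columns of $B_*$. Within a mode, $P$, $K$ and $J$ are computed with the corresponding block of $R_*$. Fix a mode $i$ for exploration.

**Assumption 2.** For $j\in\{1,i\}$, the parameter $\Theta_*^j$ lies in a known set $\mathcal S^j$ of controllable pairs on which

$$
\|\Theta\|_F\le s,\qquad \|A+BK(\Theta)\|\le\Upsilon<1,\qquad \|K(\Theta)\|\le\kappa,\qquad \|P(\Theta)\|\le D .
$$

These are the constants of Chekan et al., maximized over the two modes. Their further side information is not needed.

For a horizon $T$ and $\delta\in(0,1)$, put

$$
m=n+d_i,\qquad p=n+d,\qquad L=1+\log(pT/\delta),\qquad N=mpL .
$$

Constants $C,C_0,C_1$ depend only on $s,\Upsilon,\kappa,D,\sigma_\omega,\bar\sigma_\omega,\|Q_*\|,\|R_*\|$ and the tuning parameters $\lambda,\sigma_\nu>0$ below. They do not depend on the dimensions, $T$ or $\delta$. The value of $C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $\|y\|_P^2=y^\top Py$.

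## 3. Overview of the Strategy

IExp runs for $0\le t<T_c$ and SOFUA for $T_c\le t\le T$. The *active mode* is $i$ in the first phase and $1$ in the second.

### 3.1 Main steps of IExp

IExp holds a model $\tilde\Theta_t\in\mathcal S^i$ and applies

$$
u_t=K_tx_t+\nu_t,\qquad \nu_t\sim\mathcal N(0,\sigma_\nu^2I_d),
$$

where $K_t$ is $K(\tilde\Theta_t)$ padded with zero rows. The probe $\nu_t$ is $\mathcal F_t$-measurable and independent of $(\mathcal F_{t-1},\omega_t)$. Chekan et al. take $\sigma_\nu^2=2\kappa^2\bar\sigma_\omega^2$.

**Confidence sets.** Let $z_t^i=(x_t,u_t(\mathcal B_i))$, and let $\bar B$ contain the columns of $B_*$ outside mode $i$. During IExp,

$$
x_{t+1}=(\Theta_*^i)^\top z_t^i+\zeta^i_{t+1},\qquad \zeta^i_{t+1}=\omega_{t+1}+\bar B\,\nu_t(\mathcal B_i^c).
$$

Equation (1) is a regression of the same form, valid at all times, with $z^1_t=z_t$ and $\zeta_t^1=\omega_t$. For $j\in\{1,i\}$ define

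$$
V_t^j=\lambda I+\sum_{k<t}z_k^j(z_k^j)^\top,\qquad
\hat\Theta_t^j=(V_t^j)^{-1}\sum_{k<t}z_k^jx_{k+1}^\top,
$$

$$
\mathcal C_t^j=\big\{\Theta:\|(V_t^j)^{1/2}(\Theta-\hat\Theta_t^j)\|_F^2\le\beta_t^j\big\},\qquad
\beta_t^j=\Big(\sqrt\lambda\,s+\sqrt{q_j\log\tfrac{\det(V_t^j/\lambda)}{\delta^2}}\Big)^2. \tag{3}
$$

Here $q_1=n\sigma_\omega^2$, and $q_i=n\sigma_\omega^2+s^2\sigma_\nu^2$ if $i\ne1$. We abbreviate $V_t^1$ to $V_t$.

The set $\mathcal C^1_t$ is the central ellipsoid of Chekan et al. Their radius for mode $i$ contains the unknown norm $\|\bar B\|$, so (3) uses the known bound $\|\bar B\|_F\le s$. Remark 8 treats their form of the radius.

**Updates.** Let $j$ be the active mode. The model is updated at the start of a phase, and whenever $\det V_t^j$ exceeds twice its value at the previous update. At an update the algorithm selects $\tilde\Theta_t\in\mathcal S^j\cap\mathcal C_t^j$ with

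$$
J(\tilde\Theta_t)\le\inf_{\mathcal S^j\cap\mathcal C_t^j}J+1/\sqrt t . \tag{4}
$$

Condition (4) is void at $t=0$. If the intersection is empty, any element of $\mathcal S^j$ is used. Between updates the model is unchanged.

### 3.2 Main steps of SOFUA

SOFUA keeps the data collected so far and follows the same update rule with $j=1$. It applies $u_t=K(\tilde\Theta_t)x_t$, so $\nu_t=0$ for $t\ge T_c$.

**Theorem 3 (State bounds).** Under Assumptions 1 and 2, there are constants $C_0,C_1\ge1$ with the following property. If

$$
C_0\,nmpL^2\le T_c\le T, \tag{5}
$$

then, with probability at least $1-5\delta$,

1. $\|x_t\|\le X:=C_1^mL$ for $0\le t\le T+1$;
2. $\|x_t\|\lesssim\sqrt{mL}$ for $T_c\le t\le T+1$.

### 3.3 Mode and duration of IExp

The results hold for every mode satisfying Assumption 2. In particular they hold for the mode $i^*$ selected by Chekan et al.

**Remark 4.** The duration in their equation (22) is at least of order $\sigma_\star^{-2}nmp$. The excitation constant $\sigma_\star$ contains a free parameter and can be chosen arbitrarily small. Taking it to be a small multiple of $1/L$ gives (5), at the price of logarithmic factors that their $\mathcal O(\cdot)$ absorbs.

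No claim is made here for a $\sigma_\star$ independent of $T$. The radius $\beta_t^1$ keeps growing after probing stops, which their stabilization argument does not account for. Condition (5) makes the excitation dominate that radius up to time $T$.

### 3.4 Regret Bound

**Theorem 5 (Regret of IExp+SOFUA).** Suppose Assumptions 1 and 2 and condition (5) hold, and fix any integer $T_{rc}\in[T_c,T]$. With probability at least $1-6\delta$,

$$
\mathcal R_t\lesssim(C_1^{2m}+d)L^2\,t\qquad(1\le t\le T_{rc}), \tag{6}
$$

$$
\mathcal R_T\lesssim(C_1^{2m}+d)L^2\,T_{rc}+m^2pL^2\sqrt{T-T_{rc}}. \tag{7}
$$

If SOFUA solves (4) to accuracy $1/\sqrt T$, the last term of (7) alone bounds $\mathcal R_T-\mathcal R_{T_{rc}}$.

We have $C_1^{2m}\le e^{C_1^2}m!\le e^{C_1^2}m^m$. Running the algorithms with $\delta/6$ therefore gives the bound of Chekan et al. with probability $1-\delta$. The last assertion covers exact optimization, which is the case their regret calculation treats.

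The summand $d$ is the direct cost of probing, whose mean is $\sigma_\nu^2\operatorname{Tr}R_*$ per step. It also occurs in their bound on the term $R_0$, although their theorem suppresses it.

## 4. Conclusion

A state that grows by at most a fixed factor per step must cross many levels on its way to a high peak. Each crossing requires a large prediction error, and hence a large increase in the determinant of the Gram matrix. That determinant has degree only $2m$ in the peak, and this forces a bound of order $C^m$.

The argument uses neither probing nor the minimization in (4). It applies to any selection from $\mathcal S^j\cap\mathcal C_t^j$ with the same update rule. It does use the contraction in Assumption 2, and systems that are only stabilizable are not treated here.

## 5. Analysis

Write $\phi_t,U_t,b_t,\zeta_{t+1}$ for $z_t^j,V_t^j,\beta_t^j,\zeta^j_{t+1}$, where $j$ is the mode active at time $t$. Let $\Delta_t=\Theta_*^j-\tilde\Theta_t$. The constant $C_0$ is chosen last, and no implied constant depends on it.

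### 5.1 The good event

Apply Lemma 10 to the central regression with the filtration $\mathcal F_t$. Apply it also to the mode-$i$ regression with the filtration $\sigma(\mathcal F_{t-1},\omega_t,\nu_t(\mathcal B_i))$. In the second case, coordinate $l$ of the noise has conditional proxy $\sigma_\omega^2+\sigma_\nu^2\|\bar B^\top e_l\|^2$, and these proxies sum to at most $q_i$. Thus, outside probability $2\delta$, the active confidence set always contains the true parameter.

By a union bound, outside a further probability $\delta$, all coordinates of $\nu_t$ and $\zeta_{t+1}$ for $t\le T$ have absolute value $\lesssim\sqrt L$. Let $E$ be the event on which both properties hold, so that $\mathbb P(E)\ge1-3\delta$.

In either phase,

$$
x_{t+1}=\big(\tilde A_t+\tilde B_tK(\tilde\Theta_t)\big)x_t+\Delta_t^\top\phi_t+\tilde B_t\,\nu_t(\mathcal B_j)+\zeta_{t+1}.
$$

Hence on $E$, for a deterministic $W=C\sqrt{mL}\ge1$,

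$$
\|x_{t+1}\|\le\Upsilon\|x_t\|+\|\Delta_t^\top\phi_t\|+W,\qquad
\|\phi_t\|\le(1+\kappa)\|x_t\|+W. \tag{8}
$$

Let $\tau\le t$ be the latest update. The eigenvalues of $U_\tau^{-1/2}U_tU_\tau^{-1/2}$ are at least 1 and have product at most 2. On $E$, the confidence set at time $\tau$ contains both the true and the selected parameter. Therefore

$$
U_t\preceq2U_\tau,\qquad \|U_t^{1/2}\Delta_t\|_F^2\le8b_\tau\le8b_t. \tag{9}
$$

### 5.2 Stabilization via IExp

**Lemma 6.** On $E$, the peak $M=\max_{t\le T_c}\|x_t\|$ is at most $C_1^mL$.

*Proof.* Since $\|\Delta_t\|\le2s$, (8) gives

$$
\|x_{t+1}\|\le g\max(\|x_t\|,W),\qquad g=2+2s(2+\kappa).
$$

We may assume $M\ge g^{2m}W$, since otherwise the claim is immediate.

For $k=1,\dots,2m$, set $\ell_k=Mg^{-k}\in[W,M)$. Let $t_k<T_c$ be the first $t$ with $\|x_{t+1}\|>\ell_k$. Then

$$
\|x_{t_k}\|\le\ell_k<\|x_{t_k+1}\|\le g\ell_k .
$$

The intervals $(\ell_k,g\ell_k]$ are disjoint, so the $2m$ times $t_k$ are distinct.

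For $t<T_c$ we have $\phi_t\in\mathbb R^m$ and $\|\phi_t\|\le(2+\kappa)M$. Start from $\lambda I$ and add the matrices $\phi_{t_k}\phi_{t_k}^\top$ in chronological order. The partial sum $G$ preceding time $t_k$ satisfies $G\preceq U_{t_k}$. The next addition therefore multiplies the determinant by

$$
1+\|\phi_{t_k}\|_{G^{-1}}^2\ge1+\|\phi_{t_k}\|^2_{U_{t_k}^{-1}} .
$$

Applying the AM–GM inequality to the eigenvalues of the final sum gives

$$
\prod_{k=1}^{2m}\Big(1+\|\phi_{t_k}\|_{U_{t_k}^{-1}}^2\Big)
\le\det\Big(I+\frac1\lambda\sum_{k=1}^{2m}\phi_{t_k}\phi_{t_k}^\top\Big)
\le\Big(1+\frac{2(2+\kappa)^2M^2}{\lambda}\Big)^m .
$$

Taking $2m$-th roots, some crossing time $t=t_k$ has $\|\phi_t\|^2_{U_t^{-1}}\lesssim M$.

We also have $\log\det(U_t/\lambda)\lesssim m(L+\log M)$, so $b_t\lesssim m^2(L+\log M)$. At this crossing, (8) and (9) yield

$$
(1-\Upsilon)Mg^{-2m}\le\|x_{t+1}\|-\Upsilon\|x_t\|
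\le\sqrt{8b_t}\,\|\phi_t\|_{U_t^{-1}}+W
\lesssim m\sqrt{M(L+\log M)} .
$$

Squaring gives $M\le a(L+\log M)$ with $a=Cm^2g^{4m}$. Since $\log M\le M/(2a)+\log(2a)$, it follows that

$$
M\le2a\big(L+\log(2a)\big)\le C_1^mL. \qquad\square
$$

Enlarge $C_1$ so that $X=C_1^mL\ge4W/(1-\Upsilon)$. On $E$, the bound $\|x_k\|\le X$ implies

$$
\|z_k\|\le Z:=C\big(X+\sqrt{dL}\big),\qquad\text{where } 0\le\log Z\lesssim mL .
$$

Suppose $t\le T$ and $\|x_k\|\le X$ for all $k<t$. Then $\log\det(U_k/\lambda)\le p\log(1+TZ^2/\lambda)\lesssim N$ for all $k\le t$. Within a phase, the determinant doubles from each update to the next. Consequently

$$
b_t\lesssim nN,\qquad\#\{\text{updates in }[0,t]\}\lesssim N. \tag{10}
$$

### 5.3 Exploration duration

**Lemma 7.** Let $t_0=\lceil T_c/2\rceil$, and let $C_0$ be large enough. There is an event $E'$ of probability at least $1-2\delta$ such that, on $E\cap E'$,

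$$
\lambda_{\min}(V_{t_0})\gtrsim T_c,\qquad \operatorname{Tr}V_t\gtrsim t\quad(T_c\le t\le T).
$$

*Proof.* Let $I_t$ indicate that $1\le t<T_c$ and that $t$ is not an update time. This variable is $\mathcal F_{t-1}$-measurable, because $V_t^i$ is.

Fix a unit vector $w=(w_x,w_u)\in\mathbb R^p$. When $I_t=1$ we have $K_t=K_{t-1}$, so

$$
w^\top z_t=f^\top\Theta_*^\top z_{t-1}+\xi_t,\qquad
f=w_x+K_{t-1}^\top w_u,\qquad \xi_t=f^\top\omega_t+w_u^\top\nu_t .
$$

Condition on $\mathcal F_{t-1}$. By convexity of the exponential, $\xi_t$ is sub-Gaussian with proxy $\sigma_\omega^2\|f\|_1^2+\sigma_\nu^2\le Cn$. Since $1\le\|f\|+(1+\kappa)\|w_u\|$, Cauchy–Schwarz bounds its variance below:

$$
\bar\sigma_\omega^2\|f\|^2+\sigma_\nu^2\|w_u\|^2\ge v:=\big(\bar\sigma_\omega^{-2}+(1+\kappa)^2\sigma_\nu^{-2}\big)^{-1}.
$$

Take an $\varepsilon$-net of the unit sphere with $\varepsilon=\sqrt{v/32}/Z$ and at most $(1+2/\varepsilon)^p\le e^{CN}$ points. Apply Lemma 9 at each point, with total failure probability $\delta$. On $E$, Lemma 6 and (10) show that $I_t=0$ for at most $CN$ times before $t_0$. Every net point therefore satisfies

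$$
\sum_{t<t_0}(w^\top z_t)^2\ge\frac v4t_0-CnLN\ge\frac v8t_0,
$$

where the last step uses (5). Moving $w$ by $\varepsilon$ changes the square root of the left side by at most $\varepsilon Z\sqrt{t_0}=\frac12\sqrt{vt_0/8}$. Hence $\lambda_{\min}(V_{t_0})\ge vt_0/32$.

For the trace, apply Lemma 9 to the first coordinate of $x_t$, with all indicators equal to 1. Outside probability $\delta$, for all $T_c\le t\le T$,

$$
\operatorname{Tr}V_t\ge\tfrac14\bar\sigma_\omega^2(t-1)-CL\gtrsim t. \qquad\square
$$

### 5.4 Stabilization via SOFUA (proof of Theorem 3)

Work on $E\cap E'$. For $t\ge t_0$, the matrix $U_t$ is a principal submatrix of $V_t\succeq V_{t_0}$. Thus $\lambda_{\min}(U_t)\gtrsim T_c$.

Suppose $t_0\le t\le T$ and $\|x_k\|\le X$ for all $k\le t$. Lemma 6 gives this for $t=t_0$. By (9), (10) and (5),

$$
\|\Delta_t\|^2\le\frac{8b_t}{\lambda_{\min}(U_t)}\lesssim\frac{nN}{T_c}\le\frac1{C_0}.
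$$

For large $C_0$ we get $\|\Delta_t\|\le(1-\Upsilon)/(2+2\kappa)$. With $\rho=(1+\Upsilon)/2$, (8) then gives

$$
\|x_{t+1}\|\le\rho\|x_t\|+2W\le X .
$$

Induction proves part 1. Iterating the same inequality gives

$$
\|x_t\|\le\rho^{\,t-t_0}X+\frac{4W}{1-\Upsilon}\qquad(t_0\le t\le T+1).
$$

Since $\log X\lesssim mL$, the first term is at most 1 for $t\ge T_c$ when $C_0$ is large. This proves part 2. $\square$

### 5.5 Regret Bound Analysis (proof of Theorem 5)

On $E\cap E'$, every step satisfies

$$
c_t-J_*\le c_t\lesssim Z^2\lesssim(C_1^{2m}+d)L^2 .
$$

This proves (6).

Let $H=T-T_{rc}$, and assume $H\ge1$. For $T_{rc}\le t\le T$, part 2 of Theorem 3 bounds $\|z_t\|$ and $\|x_{t+1}\|$ by a deterministic $\chi=C\sqrt{mL}$.

**Regret decomposition.** Put $P_t=P(\tilde\Theta_t)$. During SOFUA, (2) says that $c_t=\|x_t\|_{P_t}^2-\|\tilde\Theta_t^\top z_t\|_{P_t}^2$. Hence

$$
\begin{aligned}
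c_t-J_*={}&\big(\|x_t\|^2_{P_t}-\|x_{t+1}\|^2_{P_t}\big)
+\big(\|\Theta_*^\top z_t\|^2_{P_t}-\|\tilde\Theta_t^\top z_t\|^2_{P_t}\big)\\
&+\mu_t+\big(J(\tilde\Theta_t)-J_*\big),
\end{aligned} \tag{11}
$$

where

$$
\mu_t=2\omega_{t+1}^\top P_t\Theta_*^\top z_t+\|\omega_{t+1}\|^2_{P_t}-\bar\sigma_\omega^2\operatorname{Tr}P_t .
$$

We sum (11) over $T_{rc}<t\le T$.

**The first two terms.** By (10), the updates divide this range into at most $CN$ epochs, on each of which the model is fixed. Consider an epoch with $h$ steps, last time $t'$ and parameter error $\Delta$.

The first term of (11) telescopes to at most $D\chi^2$. The second is at most $2sD\chi\|\Delta^\top z_t\|$ at each step. Every regressor of the epoch except the last is included in $V_{t'}$, so (9) and (10) give

$$
\sum_{t\in\text{epoch}}\|\Delta^\top z_t\|^2\le\|V_{t'}^{1/2}\Delta\|_F^2+4s^2\chi^2\lesssim nN .
$$

By Cauchy–Schwarz, the epoch contributes $\lesssim\chi^2+\chi\sqrt{hnN}\lesssim\chi\sqrt{hnN}$. A second application, over the epochs, bounds the total by

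$$
C\chi N\sqrt{nH}\lesssim m^2pL^2\sqrt H .
$$

**The martingale term.** Let $\mu_t'=\mu_t\mathbf 1\{\|z_t\|\le\chi\}$, which equals $\mu_t$ on $E\cap E'$. On the whole probability space,

$$
\mathbb E[\mu'_t\mid\mathcal F_t]=0,\qquad |\mu_t'|\lesssim\chi^2+\|\omega_{t+1}\|^2 .
$$

Convexity and (12) below give $\mathbb E[e^{\|\omega_{t+1}\|^2/(4n\sigma_\omega^2)}\mid\mathcal F_t]\le\sqrt2$. Since $n\lesssim\chi^2$, there is $a=C\chi^2$ with $\mathbb E[e^{|\mu'_t|/a}\mid\mathcal F_t]\le2$.

For $0\le\gamma\le1$, the power series gives $e^{\gamma y}\le1+\gamma y+\gamma^2(e^{|y|}-1)$. Taking $\gamma=H^{-1/2}$ and conditioning successively,

$$
\mathbb E\exp\Big(\frac{\sum_t\mu_t'}{a\sqrt H}\Big)\le(1+1/H)^H\le e .
$$

By Markov's inequality, outside probability $\delta$ we have $\sum_t\mu_t'\le aL\sqrt H\lesssim mL^2\sqrt H$.

**The optimization error.** On $E$ the true parameter is feasible in (4). If that problem is solved to accuracy $1/\sqrt T$, the last term of (11) sums to at most $H/\sqrt T\le\sqrt H$. This proves the last assertion of the theorem.

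In general that term is at most $\tau^{-1/2}$, where $\tau\in[T_c,t]$ is the latest update. Lemma 7 and (9) give

$$
t\lesssim\operatorname{Tr}V_t\le2\operatorname{Tr}V_\tau\lesssim Z^2T_{rc}+\chi^2\tau .
$$

So each $t$ satisfies either $t\lesssim Z^2T_{rc}$ or $\tau^{-1/2}\lesssim\chi t^{-1/2}$. Times of the first kind contribute at most 1 each, for a total $\lesssim Z^2T_{rc}$. Times of the second kind contribute $\lesssim\chi\sqrt H$ in total.

Adding these estimates to (6) proves (7). The total failure probability is at most $6\delta$. $\square$

**Remark 8.** The proof also covers the mode-$i$ radius in equation (10) of Chekan et al., with $s$ substituted for the unknown $\|\bar B\|$. That radius is at least the one required by Lemma 10. It also satisfies $b_t\lesssim m^2(L+\log M)$, the only upper bound used in Lemma 6.

Start the induction of Section 5.4 at $T_c$ instead of $t_0$, so that only the central radius enters it. Section 5.5 then applies unchanged to every $T_{rc}\in[T_c+\log X/\log(1/\rho),\,T]$. This is a recovery time of the kind used in their paper.

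## 6. Appendix

### 6.1 Technical Lemmas

A sub-Gaussian variable $\xi$ with proxy $r$ is centered and satisfies the standard bounds

$$
\mathbb P(\xi^2>u)\le2e^{-u/(2r)},\qquad \mathbb Ee^{\xi^2/(4r)}\le\sqrt2. \tag{12}
$$

We also use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma 9.** Let $0<v\le r$, let $y_t$ be adapted, and let $I_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable. Suppose that on $\{I_t=1\}$ we have $y_t=a_t+\xi_t$, where $a_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ has conditional proxy $r$ and conditional variance at least $v$. With probability at least $1-\delta'$, for all $t$,

$$
\sum_{k=1}^ty_k^2\ge\frac v4\sum_{k=1}^tI_k-8r\log\frac{16r}v\,\log\frac1{\delta'} .
$$

*Proof.* Put $u=4r\log(16r/v)$ and $\theta=1/(2u)\le1/(4r)$. Condition on $\mathcal F_{t-1}$ with $I_t=1$, and drop the index $t$. Integrating the tail bound in (12) gives

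$$
\mathbb E[\xi^2;\xi^2>u]\le(2u+4r)e^{-u/(2r)}\le8re^{-u/(4r)}=v/2 .
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb Ee^{-2\theta\xi^2}\le1-\theta\,\mathbb E[\xi^2;\xi^2\le u]\le e^{-\theta v/2}.
$$

By Cauchy–Schwarz,

$$
\mathbb Ee^{-\theta(a+\xi)^2}
\le e^{-\theta a^2}\big(\mathbb Ee^{-4\theta a\xi}\big)^{1/2}\big(\mathbb Ee^{-2\theta\xi^2}\big)^{1/2}
\le e^{-\theta a^2(1-4\theta r)}e^{-\theta v/4}\le e^{-\theta v/4}.
$$

Thus $\exp\big(\theta\sum_{k\le t}I_k(v/4-y_k^2)\big)$ is a supermartingale, and Ville's inequality gives the claim. $\square$

### 6.2 Confidence Set Construction

The following is the method of mixtures, as used by Abbasi-Yadkori et al. (2011), averaged over the coordinates.

**Lemma 10.** Let $x_{t+1}=\Theta^\top\phi_t+\zeta_{t+1}$, where $\|\Theta\|_F\le s$ and $\phi_t,\zeta_t$ are adapted to a filtration $(\mathcal H_t)$. Suppose that, given $\mathcal H_t$, coordinate $l$ of $\zeta_{t+1}$ has a fixed proxy $r_l>0$, and put $q=\sum_lr_l$. Define

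$$
U_t=\lambda I+\sum_{k<t}\phi_k\phi_k^\top,\qquad \hat\Theta_t=U_t^{-1}\sum_{k<t}\phi_kx_{k+1}^\top .
$$

With probability at least $1-\delta$, for all $t$,

$$
\|U_t^{1/2}(\hat\Theta_t-\Theta)\|_F\le\sqrt\lambda\,s+\sqrt{q\log\big(\det(U_t/\lambda)/\delta^2\big)} .
$$

*Proof.* Let $S_t=\sum_{k<t}\phi_k\zeta_{k+1}^\top$. For each vector $w$ and coordinate $l$, the process

$$
\exp\Big(r_l^{-1/2}w^\top S_te_l-\tfrac12\sum_{k<t}(w^\top\phi_k)^2\Big)
$$

is a supermartingale starting at 1. Integrating over $w\sim\mathcal N(0,\lambda^{-1}I)$ gives the supermartingale

$$
Y_t^l=\det(U_t/\lambda)^{-1/2}\exp\Big(\frac{\|U_t^{-1/2}S_te_l\|^2}{2r_l}\Big).
$$

By convexity and Ville's inequality, with probability at least $1-\delta$, for all $t$,

$$
\det(U_t/\lambda)^{-1/2}\exp\Big(\frac{\|U_t^{-1/2}S_t\|_F^2}{2q}\Big)\le\sum_l\frac{r_l}qY_t^l\le\frac1\delta .
$$

Finally, $U_t^{1/2}(\hat\Theta_t-\Theta)=U_t^{-1/2}S_t-\lambda U_t^{-1/2}\Theta$, and the last matrix has Frobenius norm at most $\sqrt\lambda\,s$. $\square$
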